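# Geometric learning without shape assumptions: the Bayes error divides the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to classify convex data clouds of arbitrary, unknown shape in $\mathbb R^p$. Suppose that each class has a log-concave distribution and that the Bayes error is at most $e^{-\Delta}$. We prove that the logarithm of the required sample size is $p/\Delta$, up to polylogarithmic factors in $p$. Thus the curse of dimensionality is fully present at constant Bayes error, and it recedes in inverse proportion to the Bayes exponent. No symmetry, smoothness, sparsity or margin is assumed. The upper bound extends to several labels, to contaminated data, and to classes made of many log-concave pieces. It is attained by a tree with maximum-depth rules at its leaves. The main tool is a new property of transport quantiles: smoothing the quantile function for time $\tau$ changes a log-concave distribution, in the convex order, by an amount essentially linear in $\tau$. The results concern sample size, and the rule is not computationally efficient.

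## 1 Introduction

We give a classification error bound for *geometric learning*, and show that its dependence on the dimension is essentially optimal. Geometric learning was proposed in [Anonymous(2015)]. Each labeled cloud is enclosed in a *wrapper* that follows its shape. The wrapper defines a *data depth*, and a new point receives the label of the cloud in which it lies deepest. The aim was to avoid both shape restrictions and the curse of dimensionality. That paper left open the quantification of the classification error, and the treatment of clouds that are disconnected or have holes.

Some assumption is unavoidable, since star-shaped clouds cannot be classified uniformly well even in the plane (Section 6). We assume that the clouds are built from convex pieces, in the sense of log-concave distributions. These include the uniform distribution on every convex body. Our result is that two such classes with Bayes error at most $e^{-\Delta}$ can be classified accurately from

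$$n=\exp\Big(\frac{p}{\Delta}\,\log^{O(1)}p\Big)$$

observations, and that every method needs at least about $\exp(cp/\Delta)$ of them.

There are two notable features of this bound. First, it is subexponential in $p$ as soon as $\Delta$ exceeds a fixed power of $\log p$. It is quasi-polynomial when $\Delta$ is proportional to $p$, as happens when every feature carries a fixed amount of information. Second, it holds although the clouds themselves cannot be estimated in total variation from so few points. The Bayes error alone, which is an affine invariant, controls the worst-case difficulty of the problem.

To our knowledge, only the two ends of this range were understood. If the Bayes error is zero, a hyperplane separates the clouds. Otherwise one can estimate both densities and plug them in [Cule et al.(2010)]. The guarantees for this need a sample at least exponential in $p$ [Diakonikolas et al.(2017), Kur et al.(2019)]. Negative results for estimating a convex body or its volume are in [Goyal and Rademacher(2009), Eldan(2011)]. Published subexponential learning bounds use further structure, such as Gaussian features [Klivans et al.(2008)] or a Lipschitz regression function [Bizeul and Klartag(2025a)].

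In Section 2 we study multivariate quantiles defined by optimal transport. In Section 3 we use them to show that a small catalogue of wrappers serves all convex clouds. Section 4 turns wrappers into depths, and Section 5 contains the error bound. The matching lower bound is in Section 6, and Section 7 lists caveats. Complete proofs are in the supplementary material that follows the references.

## 2 The transport quantile

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\mathcal B$ for the closed unit ball. The letters $c,C$ denote positive universal constants that may change from line to line. A law on $\mathbb R^d$ is *log-concave* if it has a density $e^{-U}$, with $U:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous. It is *isotropic* if it has mean zero and covariance $I$. We reserve $G$ for a standard Gaussian vector, $\gamma$ for its law, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$.

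The wrappers of [Anonymous(2015)] rest on the quantiles of [Chaudhuri(1996)] and [Mukhopadhyay and Chatterjee(2011)]. We use instead the quantiles of [Chernozhukov et al.(2017)], with a Gaussian reference law. The *transport quantile* of $\nu$ is the almost everywhere unique gradient $Q$ of a convex function such that $Q(G)$ has law $\nu$ [Brenier(1991)]. Its derivative $H=\nabla Q$ is symmetric and positive semidefinite.

Call $\nu=e^{-U}$ *regular* if $U$ is smooth and $aI\preceq\nabla^2U\preceq bI$ for some $0<a\le b<\infty$. Then $Q$ is a smooth diffeomorphism, and $b^{-1/2}I\preceq H\preceq a^{-1/2}I$ [Caffarelli(1992), Caffarelli(2000)]. Our first result is an upper bound that does not involve $a$ or $b$.

**Theorem 2.1** *Let $\nu$ be regular and isotropic on $\mathbb R^d$. Let $\kappa\ge1$ be such that $\operatorname{Var}_\nu u\le\kappa^2\int\|\nabla u\|^2d\nu$ for all smooth $u$. Then for every $t\ge0$,*

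$$\|\operatorname{tr}H\|_2\le4\kappa d,\qquad \big\|(\|H\|-1-t)_+\big\|_2\le4\kappa d\,e^{-t/\kappa}.$$

One may always take $\kappa=C\sqrt{\log d}$ for $d\ge3$ [Klartag(2023)]. Hence the derivative of the quantile function is polylogarithmic with high probability. The proof uses the diffusion attached to the Hessian metric, and a differential inequality for $H$. Both are familiar from [Caffarelli(2000), Kolesnikov(2014), Klartag(2014)]. Related estimates for moment maps appear in [Letwin(2026)].

Let $P_\tau f(g)=\mathbb Ef(e^{-\tau}g+\sqrt{1-e^{-2\tau}}\,G)$ be the Ornstein–Uhlenbeck semigroup. The *smoothed quantile* is $Q_\tau=P_\tau Q$. By Jensen's inequality, $\mathbb EF(Q_\tau(G))\le\mathbb EF(Q(G))$ for convex $F$. The next result nearly reverses this.

**Theorem 2.2** *Let $d\ge3$, $0<\xi\le1/2$ and $L=\log(d/\xi)$. There are numbers $1\le\Lambda\le CL^{3/2}$ and $1\le\Gamma\le CL^5$, depending only on $d$ and $\xi$, with the following property. For every isotropic log-concave law on $\mathbb R^d$, every convex $F$ with 1-Lipschitz gradient, and every $\tau\in[0,1]$,*

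$$\mathbb EF(Q(G))\le\mathbb EF\big(Q_\tau(G)+\Lambda\tau G\big)+\xi,\tag{1}$$

$$\mathbb EF(G/\Gamma)\le\mathbb EF(Q(G))+\xi.\tag{2}$$

The smoothing has bandwidth of order $\sqrt\tau$, but the correction in (1) is only $\Lambda\tau G$. This is the source of the exponent $p/\Delta$. The interpolation behind (1) is in the spirit of [Hargé(2004)]. Inequality (2) is a version of the Gaussian comparison in [Bizeul and Klartag(2025b)], and we include a short proof of the form we need.

## 3 A catalogue of data cloud wrappers

Let $\nu$ be isotropic and log-concave, with support $\operatorname{supp}\nu$. The dilate $(1+\varepsilon)\operatorname{supp}\nu$ is a wrapper for $\nu$ with relative slack $\varepsilon$. It also wraps every other cloud that has nearly the same smoothed quantile.

**Theorem 3.1** *Let $d\ge3$ and $0<\varepsilon,\delta\le1/2$. The isotropic log-concave laws on $\mathbb R^d$ can be partitioned into $N$ cells, where*

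$$\log N\le\exp\Big(\frac C\varepsilon\log^9\frac d{\varepsilon\delta}\Big),$$

*so that any two laws $\nu,\nu'$ in the same cell satisfy*

$$\nu'\big((1+\varepsilon)\operatorname{supp}\nu\big)\ge1-\delta.$$

Choosing among $N$ candidates takes about $\log N$ observations. A slack of $\varepsilon$ multiplies volumes by about $e^{\varepsilon d}$. Two clouds that overlap in a fraction $e^{-\Delta}$ should therefore tolerate a slack of order $\Delta/d$. The next two sections make this precise.

## 4 Data depth using the catalogue

To treat non-uniform densities, we wrap the epigraph of the negative log-density in $\mathbb R^{p+1}$. For a compact polytope $W\subset\mathbb R^p\times\mathbb R$, define the *depth*

$$D_W(x)=\max\{e^{-s}:(x,s)\in W\},$$

with the value zero if there is no such $s$. This function is log-concave. It has nested convex central regions, decreases along rays from a deepest point, and vanishes at infinity.

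The *overlap* of two laws $\mu_0,\mu_1$ with densities $f_0,f_1$ is $\int\min(f_0,f_1)$. It is twice the Bayes error under equal priors. We call the pair *entangled* if no halfspace has mass at least $0.49$ under one law and at most $0.001$ under the other. Both notions are affine invariant. Entangled pairs are those on which a linear cut makes too little progress, and we classify them by depth.

**Theorem 4.1** *Let $p\ge2$, $0<\delta\le1/2$, $2\log(1/\delta)\le\Delta\le p$ and $\ell=\log(p/\delta)$. There is a list of at most $\exp(\exp(C\ell^9p/\Delta))$ pairs of polytopes in $\mathbb R^{p+1}$, each polytope having at most $\exp(Cp^2\ell)$ facets, with the following property.*

*Let $(\mu_0,\mu_1)$ be an entangled pair of log-concave laws on $\mathbb R^p$, with $\mu_0$ isotropic and with overlap at most $e^{-\Delta}$. Then some pair $(W_0,W_1)$ in the list satisfies*

$$\mu_0(D_{W_0}\le D_{W_1})\le2\delta,\qquad\mu_1(D_{W_1}\le D_{W_0})\le2\delta.$$

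Optimality results for depth-based classifiers are known for elliptical models [Ghosh and Chaudhuri(2005), Li et al.(2012)]. In Theorem 4.1 the two shapes are arbitrary and unrelated.

## 5 The classification error bound

Consider a feature vector $X\in\mathbb R^p$ with a label $Y\in\{0,\dots,K-1\}$. For $r\ge K$, let $\mathcal M(p,r,\Delta)$ be the set of joint laws with the following two properties.

1. The law is a mixture of at most $r$ pieces. In each piece, $Y$ is constant and $X$ is log-concave.
2. The Bayes error is at most $e^{-\Delta}$.

A class may consist of several pieces, so it may be disconnected or have holes. The learner is not told which piece an observation comes from.

We use the following rules. For every two pieces with different labels there is a *duel*, which is a binary tree of halfspace cuts. Each leaf of the tree either names a winner or compares two depths from Theorem 4.1 after an affine change of coordinates. The rule returns the label of the first piece that wins all its duels, and returns 0 if there is none. All ingredients, including the number of pieces and their labels, are chosen to minimize the training error. The trees have height $O(\log(r/\delta))$; the exact parameters are in Section S.5. Call the result $\hat\psi_n$.

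**Theorem 5.1** *Let $0<\delta\le1/2$ and $10\log(16r/\delta)\le\Delta\le p$. Suppose that the law of $(X,Y)$ is within total variation distance $\alpha\ge0$ of a member of $\mathcal M(p,r,\Delta)$. If $\hat\psi_n$ is trained on*

$$n\ge\exp\Big(C\,\frac p\Delta\,\log^9\frac{pr}\delta\Big)$$

*independent observations, then with probability at least $1-e^{-cn\delta^2}$ its misclassification probability is at most $\delta+\alpha$.*

## 6 Geometric learning example: random convex clouds

We first explain why star-shapedness is not enough. Cut a disc into $m$ pairs of equal sectors. In each pair, assign one sector at random to each class. The two classes are star-shaped and the Bayes error is zero. If $n\le m/10$, a new point falls in an unobserved pair with probability at least $0.9$. Every rule then has average error at least $0.45$.

For convex clouds, we use the random deletion of caps from a ball introduced in [Eldan(2011)].

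**Theorem 6.1** *Let $6\le\Delta\le p/32$ and*

$$n+1\le\frac1{10\sqrt p}\exp\Big(\frac p{96\Delta}\Big).$$

*For every learning rule there are two equally likely classes, each uniform on a convex body in $\mathbb R^p$, such that the Bayes error is at most $e^{-\Delta}$ and the expected error of the rule after $n$ observations is at least $0.4$.*

Let $n^*(p,\Delta)$ be the smallest sample size at which some rule has expected error at most $1/4$ on all of $\mathcal M(p,2,\Delta)$, with $K=2$. Theorem 6.1, and Theorem 5.1 with $\delta=1/8$, give the following.

**Corollary 6.2** *For $60\le\Delta\le p/32$,*

$$\frac p{96\Delta}-\log(10\sqrt p)\ \le\ \log\big(n^*(p,\Delta)+1\big)\ \le\ C\,\frac p\Delta\log^9p.$$

## 7 Conclusions and future directions

For convex clouds of unrestricted shape, the dimension that governs classification is $p/\Delta$. Wrappers and depths, combined with a few linear cuts, attain this rate.

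There are three caveats. First, our rule searches a very large catalogue. We do not know whether a running time comparable to the sample size is possible, and we claim no guarantee for the particular fast algorithm of [Anonymous(2015)]. Second, the bounds match only up to logarithmic factors in the exponent. The power 9 is not optimized, and the dimension-free Poincaré inequality of [Bizeul et al.(2026)] would lower it. Third, Theorem 5.1 gives a small error, but it does not give an error comparable to $e^{-\Delta}$ at the same cost.

## References

[Anonymous(2015)] Anonymous. Data geometric supervised learning. Manuscript submitted to AISTATS 2015.

[Bakry et al.(2014)] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[Bizeul and Klartag(2025a)] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

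[Bizeul and Klartag(2025b)] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

[Bizeul et al.(2026)] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[Brenier(1991)] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

[Caffarelli(1992)] L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5, 1992.

[Caffarelli(2000)] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

[Chaudhuri(1996)] P. Chaudhuri. On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.*, 91, 1996.

[Chernozhukov et al.(2017)] V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 45, 2017.

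[Cule et al.(2010)] M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. Roy. Statist. Soc. B*, 72, 2010.

[Devroye et al.(1996)] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[Diakonikolas et al.(2017)] I. Diakonikolas, D. Kane and A. Stewart. Learning multivariate log-concave distributions. *COLT*, 2017.

[Eldan(2011)] R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 46, 2011.

[Ghosh and Chaudhuri(2005)] A. Ghosh and P. Chaudhuri. On maximum depth and related classifiers. *Scand. J. Statist.*, 32, 2005.

[Goyal and Rademacher(2009)] N. Goyal and L. Rademacher. Learning convex bodies is hard. *COLT*, 2009.

[Hargé(2004)] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 130, 2004.

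[Klartag(2014)] B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

[Klartag(2023)] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[Klivans et al.(2008)] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[Kolesnikov(2014)] A. Kolesnikov. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 34, 2014.

[Kur et al.(2019)] G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.

[Letwin(2026)] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[Li et al.(2012)] J. Li, J. Cuesta-Albertos and R. Liu. DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.*, 107, 2012.

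[Lovász and Vempala(2007)] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

[Mukhopadhyay and Chatterjee(2011)] N. Mukhopadhyay and S. Chatterjee. High dimensional data analysis using multivariate generalized spatial quantiles. *J. Multivariate Anal.*, 102, 2011.

[Pisier(1986)] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[Tropp(2012)] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[Villani(2009)] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

## Supplementary material

We use two standard facts, in addition to those quoted in Section 2.

**(A)** An isotropic log-concave density $f$ on $\mathbb R$ satisfies $f\le1$ and $|y|f(y)\le C$, and it gives mass at least $1/e$ to each side of the origin. Consequently, the support of an isotropic log-concave law in any dimension contains $e^{-1}\mathcal B$. On $\mathbb R^p$, such a law has density at most $(Cp)^{p/2}$. See [Lovász and Vempala(2007), Section 5].

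**(B)** Let $M(g)$ be a smooth function with values in the symmetric $d\times d$ matrices, with $\sum_k(\partial_kM)^2\preceq vI$ everywhere. Then

$$\mathbb P\big(\lambda_{\min}(M(G)-\mathbb EM)\le-t\big)\le d\exp\big(-2t^2/(\pi^2v)\big).$$

Indeed, for convex $\Phi$ and an independent copy $G'$ of $G$, one has $\mathbb E\Phi(M-\mathbb EM)\le\mathbb E\Phi(\frac\pi2\sum_kG'_k\partial_kM(G))$ [Pisier(1986)]. For fixed symmetric matrices $A_k$, one has $\mathbb E\operatorname{tr}\exp(\sum_kG'_kA_k)\le d\exp(\frac12\|\sum_kA_k^2\|)$ [Tropp(2012)]. Apply these with $\Phi(A)=\operatorname{tr}e^{-\theta A}$, use Markov's inequality, and optimize over $\theta$.

### S.1 Proof of Theorem 2.1

Consider the operator

$$\mathcal Af=\operatorname{div}(H^{-1}\nabla f)-\langle g,H^{-1}\nabla f\rangle$$

on $L^2(\gamma)$. It is the weighted Laplacian of the Riemannian metric $H$ with reference measure $\gamma$. The metric is complete, since $H$ is bounded above and below, and the measure is finite. Hence $\mathcal A$ is essentially self-adjoint on $C_c^\infty$ and generates a non-explosive diffusion [Bakry et al.(2014), Chapter 3].

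*A spectral gap.* Let $f\in C_c^\infty$, and write $f=u\circ Q$. Put $v=H^{-1}\nabla f=(\nabla u)\circ Q$, so that $\mathcal Af=\operatorname{div}v-\langle g,v\rangle$. Gaussian integration by parts gives

$$\mathbb E(\mathcal Af)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$

The matrix $\nabla v=(\nabla^2u\circ Q)H$ is similar to a symmetric matrix, so the last term is nonnegative. Therefore

$$\mathbb E(\mathcal Af)^2\ge\int\|\nabla u\|^2d\nu\ge\kappa^{-2}\operatorname{Var}_\gamma f.$$

The inequality between the outer terms extends to the domain of $\mathcal A$. By the spectral theorem,

$$\|e^{t\mathcal A}f-\mathbb Ef\|_2\le e^{-t/\kappa}\|f\|_2,\qquad f\in L^2(\gamma).\tag{3}$$

*A differential inequality.* The change of variables formula reads

$$\log\det H=U(Q)-\|g\|^2/2+\text{const}.$$

Differentiating once, and using the symmetry of third derivatives, gives $\sum_i\partial_i(H^{-1})_{ij}=(H^{-1}g)_j-\partial_jU(Q)$. Thus

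$$\mathcal Af=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla U(Q),\nabla f\rangle.$$

Now differentiate the formula twice along a unit vector $\theta$. With $h=\langle H\theta,\theta\rangle$, we obtain

$$\mathcal Ah=\operatorname{tr}\big((H^{-1}\partial_\theta H)^2\big)+\langle\nabla^2U(Q)H\theta,H\theta\rangle-1\ge-1.$$

Along the diffusion, $h+t$ is therefore a local submartingale. Since $h$ is bounded, it is a submartingale. As $\theta$ is arbitrary,

$$H\preceq e^{t\mathcal A}H+tI\quad\text{pointwise}.\tag{4}$$

*Conclusion.* We have $\mathbb EH=\mathbb E[Q(G)G^\top]$. Both vectors are isotropic, so $\|\mathbb EH\|\le1$. Take traces in (4) with $t=\kappa$, and use (3):

$$\|\operatorname{tr}H\|_2\le d+e^{-1}\|\operatorname{tr}H\|_2+\kappa d.$$

This proves the first claim. By (4) again,

$$(\|H\|-1-t)_+\le\|e^{t\mathcal A}H-\mathbb EH\|_{\mathrm{HS}}.$$

Apply (3) to each entry, and use $\|H\|_{\mathrm{HS}}\le\operatorname{tr}H$. This proves the second claim. ∎

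### S.2 Proof of Theorem 2.2

Every isotropic log-concave law is a limit of regular isotropic laws in the quadratic Wasserstein distance. To see this, convolve with a narrow Gaussian, multiply by a wide Gaussian density, and restore isotropy. The transport quantiles converge in measure [Villani(2009), Corollary 5.23]. They have equal norms, so they converge in $L^2(\gamma)$. Since $\nabla F$ is Lipschitz, (1) and (2) pass to the limit.

We may thus assume that the law is regular. By mollification, we may also assume that $F$ is smooth, with $0\preceq\nabla^2F\preceq I$.

Take $\kappa=C\sqrt{\log d}$ and $\Lambda=1+C_1\kappa L$, with $C_1$ a large constant. Theorem 2.1 then gives

$$\big(\|\operatorname{tr}H\|_2+\Lambda d\big)\,\big\|(\|H\|-\Lambda)_+\big\|_2\le\xi/2.\tag{5}$$

Write $H_s=\nabla Q_s=e^{-s}P_sH$. This matrix is symmetric and positive semidefinite. By Jensen's inequality, (5) also holds with $H_s$ in place of $H$.

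*Proof of (1).* Put $Z_s(g)=Q_s(g)+\Lambda sg$ for $0\le s\le1$. Then $\partial_sZ_s=\mathcal LQ_s+\Lambda g$, where $\mathcal L$ generates $P_s$. Gaussian integration by parts gives

$$\frac d{ds}\mathbb EF(Z_s)=\mathbb E\operatorname{tr}\Big[\nabla^2F(Z_s)\,(H_s+\Lambda sI)(\Lambda I-H_s)\Big].$$

The product of the last two factors is symmetric. Its negative part has trace at most $(\operatorname{tr}H_s+\Lambda d)(\|H_s\|-\Lambda)_+$. By Cauchy–Schwarz and (5), the derivative is at least $-\xi$. Integrating over $[0,\tau]$ proves (1).

*Proof of (2).* Let $\bar H$ be obtained from $H$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\Lambda)$. For a unit vector $\theta$, the Gaussian Poincaré inequality gives

$$1=\operatorname{Var}\langle Q,\theta\rangle\le\mathbb E\|H\theta\|^2\le\Lambda\,\mathbb E\langle\bar H\theta,\theta\rangle+2\,\mathbb E\big[\|H\|(\|H\|-\Lambda)_+\big].$$

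By (5), the last term is at most $1/2$. Hence $\mathbb E\bar H\succeq I/(2\Lambda)$.

Define $s$ by $e^s=18\Lambda^2\sqrt L$, and put $\Gamma=4\Lambda e^s\le CL^5$. The function $M=P_s\bar H$ has derivatives

$$\partial_kM(g)=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\mathbb E\Big[G_k\,\bar H\big(e^{-s}g+\sqrt{1-e^{-2s}}\,G\big)\Big].$$

Bessel's inequality, applied to $\bar H\theta$ for each $\theta$, gives $\sum_k(\partial_kM)^2\preceq2e^{-2s}\Lambda^2I$. By (B), we have $M\succeq I/(4\Lambda)$ outside an event of probability at most $de^{-2L}\le\xi/d$. Outside this event, $H_s\succeq I/\Gamma$.

Let $u(g)=\nabla F(g/\Gamma)$ and $w(g)=Q_s(g)-g/\Gamma$. Jensen's inequality and convexity give

$$\mathbb EF(Q)\ge\mathbb EF(Q_s)\ge\mathbb EF(G/\Gamma)+\mathbb E\langle u,w\rangle.$$

Since $\mathbb Ew=0$, the Gaussian covariance identity yields

$$\mathbb E\langle u,w\rangle=\int_0^\infty e^{-t}\,\mathbb E\operatorname{tr}\big[(P_t\nabla u)(H_s-I/\Gamma)\big]\,dt.$$

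Here $0\preceq P_t\nabla u\preceq I$. The trace is nonnegative outside the exceptional event, and is at least $-d$ on it. So $\mathbb E\langle u,w\rangle\ge-\xi$. ∎

### S.3 Proof of Theorem 3.1

Apply Theorem 2.2 with $\xi=\delta\varepsilon^2/250$. Then $L=\log(d/\xi)\le C\log(d/(\varepsilon\delta))$. Put $\tau=\varepsilon/(2\Lambda\Gamma)$.

*The cells.* We have $\|Q\|_2=\sqrt d$, and $P_\tau$ multiplies the Hermite component of degree $j$ by $e^{-\tau j}$. Thus $Q_\tau$ is within $\sqrt\xi/8$ in $L^2(\gamma)$ of its Hermite truncation at degree

$$k=\big\lceil\tau^{-1}\log(8\sqrt{d/\xi})\big\rceil\le CL^{15/2}/\varepsilon.$$

The truncations lie in a ball of radius $\sqrt d$, in a Hilbert space of dimension at most $d(d+1)^k$. This ball has a net of radius $\sqrt\xi/4$ with at most $(1+8\sqrt{d/\xi})^{d(d+1)^k}$ points. Assign each law to a net point nearest to its truncation.

The number of cells satisfies the stated bound. Two laws in one cell have quantiles $Q,Q'$ with $\|Q_\tau-Q'_\tau\|_2^2\le\xi$.

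*The wrapping property.* Let $E=\operatorname{supp}\nu$ and $E^+=(1+\varepsilon/2)E$. Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Hence (2), applied to $\nu$, gives

$$\mathbb E\operatorname{dist}(G/\Gamma,E)^2\le2\xi.$$

Since $E$ is convex, $Q_\tau$ takes values in $E$. Also $\Lambda\tau G=(\varepsilon/2)G/\Gamma$. Therefore

$$\operatorname{dist}\big(Q'_\tau(G)+\Lambda\tau G,\,E^+\big)\le\|Q'_\tau(G)-Q_\tau(G)\|+\operatorname{dist}(G/\Gamma,E).$$

The right side has second moment at most $6\xi$. Now apply (1) to $\nu'$. For $X'\sim\nu'$, we obtain

$$\mathbb E\operatorname{dist}(X',E^+)^2\le8\xi.$$

By (A), every point within distance $\varepsilon/(2e)$ of $E^+$ lies in $(1+\varepsilon)E$. Markov's inequality gives

$$\mathbb P\big(X'\notin(1+\varepsilon)E\big)\le32e^2\xi/\varepsilon^2\le\delta.\qquad∎$$

### S.4 Proof of Theorem 4.1

Call a pair *admissible* if it satisfies the hypotheses of the theorem. For such a pair, write $f_j=e^{-V_j}$, let $m_j$ be the mean of $\mu_j$, and put $v_j=\min V_j$.

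**Step 1: lifting.** Let $\omega$ be the measure $e^{-s}\,dx\,ds$ on $\mathbb R^{p+1}$, and let $E_j=\{(x,s):s\ge V_j(x)\}$. Then

$$\omega(E_j)=1,\qquad\omega(E_0\cap E_1)=\int\min(f_0,f_1)\le e^{-\Delta}.$$

The restriction of $\omega$ to $E_j$ is log-concave. It is the law of $(X,S)$, where $X\sim\mu_j$ and $S-V_j(X)$ is an independent standard exponential variable. Let $b_j$ be its mean, and let $B_j$ be the square root of its covariance. For $\eta>-1$, put

$$E_j(\eta)=b_j+(1+\eta)(E_j-b_j).$$

These sets are convex, and are closed under increasing $s$.

**Step 2: bounds on the parameters.** Consider the marginals of $\mu_0,\mu_1$ in any direction, with standard deviations $\sigma_0,\sigma_1$. By Chebyshev's inequality, each marginal has mass at least $0.999$ within $32\sigma_j$ of its mean.

Suppose that $\sigma_1\le\sigma_0/3200$. By (A), this interval for $\mu_1$ has $\mu_0$-mass at most $0.02$. One of the two remaining half-lines then contradicts entanglement. The same argument applies with the indices exchanged. Entanglement also forces the two intervals to meet. Since $\mu_0$ is isotropic,

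$$cI\preceq\operatorname{Cov}\mu_j\preceq CI,\qquad\|m_j\|\le C.$$

If $x_j$ is a mode of $f_j$, then $\sqrt{f_j(x)f_j(x_j)}\le f_j((x+x_j)/2)$. Integration gives

$$\mathbb E\exp\big((V_j(X)-v_j)/2\big)\le2^p.\tag{6}$$

In particular, $\mathbb ES\le v_j+2p+1$ and $\operatorname{Var}S\le Cp^2$.

The entropy $\mathbb EV_j(X)$ is at most $Cp$, by comparison with a Gaussian law. It is at least $-Cp^2$, by (A). For a unit vector $(w,a)\in\mathbb R^p\times\mathbb R$, the standard deviation of $\langle w,X\rangle+aS$ is at least $\max(|a|,\,c\|w\|-Cp|a|)$. Altogether,

$$\|b_j\|\le Cp^2,\qquad(c/p)I\preceq B_j\preceq CpI.\tag{7}$$

**Step 3: a common center.** Put $v=\max(v_0,v_1)$ and $T_j=\{V_j\le v+20p\}$. This compact convex set contains $m_j$, and (6) gives $\mu_j(T_j)\ge1-10^{-4}$. For a small constant $c_0$, let

$$T_j'=m_j+(1-c_0)(T_j-m_j).$$

We claim that every halfspace disjoint from $T'_j$ has $\mu_j$-mass at most $0.001$. Standardize the marginal of $\mu_j$ in the direction pointing into the halfspace, and let $h\ge0$ be the maximum of this coordinate on $T_j$. The halfspace lies above $(1-c_0)h$. The mass above $h$ is at most $10^{-4}$. By (A), the mass between $(1-c_0)h$ and $h$ is at most $Cc_0$. The claim follows for $c_0$ small enough.

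If $T'_0$ and $T'_1$ were disjoint, a separating hyperplane would therefore contradict entanglement. Choose $x_*\in T'_0\cap T'_1$, and set $o=(x_*,\,v+20p)$. The last coordinate of $b_j$ is at most $v+20p$. Hence $o\in E_j(-c_0)$ for both $j$. In other words,

$$o=c_0b_j+(1-c_0)z_j\quad\text{for some }z_j\in E_j.$$

**Step 4: the dilated wrappers barely overlap.** For $\eta>0$, put $\eta'=\eta/c_0$. For $z\in E_j$,

$$(1+\eta)z-\eta b_j=(1+\eta')\,\frac{(1+\eta)z+(\eta'-\eta)z_j}{1+\eta'}-\eta'o.$$

The fraction is a point of $E_j$. Consequently,

$$E_0(\eta)\cap E_1(\eta)\subset o+(1+\eta')\big((E_0\cap E_1)-o\big).$$

On $E_0\cap E_1$ we have $s\ge v$, so the dilation about $o$ lowers $s$ by at most $20p\eta'$. It multiplies volume by $(1+\eta')^{p+1}$. Hence it multiplies the $\omega$-measure of this set by at most $e^{22p\eta'}$. With $\varepsilon=c_0\Delta/(132p)$, we conclude that

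$$\omega\big(E_0(3\varepsilon)\cap E_1(3\varepsilon)\big)\le e^{-\Delta/2}\le\delta.\tag{8}$$

**Step 5: the list.** Define the *type* of an admissible pair by recording, for $j=0,1$:

- the cell of the law of $B_j^{-1}((X,S)-b_j)$ in Theorem 3.1, with parameters $d=p+1$, $\varepsilon$ and $\delta/4$;
- the entries of $b_j$ and $B_j$, rounded to precision $\varepsilon\sqrt\delta/(C_2p^3)$, where $C_2$ is a large constant.

By (7), and since $\varepsilon\ge c/p$, there are at most $\exp(\exp(C\ell^9p/\Delta))$ types. Choose one admissible representative of each type that occurs.

For a representative, let $W_j$ be the convex hull of all cubes of a grid of side $c\varepsilon/p^2$ that meet $E_j(2\varepsilon)\cap(Cp^2/\delta)\mathcal B$. By (A) and (7), the set $E_j-b_j$ contains $(c/p)\mathcal B$. So, for a small enough grid constant,

$$E_j(2\varepsilon)\cap(Cp^2/\delta)\mathcal B\subset W_j\subset E_j(3\varepsilon).\tag{9}$$

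The polytope $W_j$ has at most $e^{Cp\ell}$ vertices, and therefore at most $e^{Cp^2\ell}$ facets.

**Step 6: the error.** Let $(\mu'_0,\mu'_1)$ be any admissible pair. Unprimed symbols now refer to the representative of its type. Write the lift of $\mu_j'$ as $(X',S')=b'_j+B'_jZ'$, with $Z'$ isotropic.

By Theorem 3.1, $Z'\in(1+\varepsilon)B_j^{-1}(E_j-b_j)$ with probability at least $1-\delta/4$. By (7) and the rounding,

$$\mathbb E\big\|B_j^{-1}\big((X',S')-b_j\big)-Z'\big\|^2\le\varepsilon^2\delta/(4e^2).$$

So this difference has norm at most $\varepsilon/e$ with probability at least $1-\delta/4$. By (A), it follows that $(X',S')\in E_j(2\varepsilon)$ with probability at least $1-\delta/2$.

By (7) and Markov's inequality, $(X',S')\in(Cp^2/\delta)\mathcal B$ with probability at least $1-\delta/2$. Hence $(X',S')\in W_j$ with probability at least $1-\delta$.

The law of $(X',S')$ is bounded above by $\omega$. By (8) and (9), with probability at least $1-2\delta$,

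$$(X',S')\in W_j\setminus E_{1-j}(3\varepsilon).$$

The set $E_{1-j}(3\varepsilon)$ contains $W_{1-j}$ and is closed under increasing $s$. On this event, therefore,

$$D_{W_j}(X')\ge e^{-S'}>D_{W_{1-j}}(X').\qquad∎$$

### S.5 Proof of Theorem 5.1

Put $\eta=\delta/(16r)$ and $J=\lceil\log_{4/3}(1/\eta)\rceil$. The duels are trees of height at most $J$. Their leaves use the list of Theorem 4.1, with parameters $\eta$ and $\Delta/2$ in place of $\delta$ and $\Delta$. We first consider a law in $\mathcal M(p,r,\Delta)$.

*One duel.* Call a piece *heavy* if its weight is at least $\eta$. Let $\mu_0,\mu_1$ be the feature laws of two heavy pieces with different labels. The Bayes error is at least $\eta$ times their overlap. So their overlap is at most $e^{-\Delta}/\eta$.

We grow a tree of convex regions $A$, starting from $\mathbb R^p$. We stop at $A$ in any of three cases:

1. $A$ is at level $J$.
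2. $\min(\mu_0(A),\mu_1(A))\le\eta^4$.
3. Neither of these holds, and the conditional laws on $A$ are entangled.

Otherwise, we cut $A$ by a halfspace that witnesses the failure of entanglement. Such a cut multiplies the contribution of $A$ to $\sum\sqrt{\mu_0(A)\mu_1(A)}$ by at most

$$\sqrt{0.001}+\sqrt{0.51}<3/4.$$

Hence this sum, taken over the regions at level $J$, is at most $(3/4)^J\le\eta$.

In leaves of the first two kinds, the piece with more mass wins. Their total contribution to the sum of the two error probabilities is at most $\eta+2^J\eta^4\le3\eta$.

In a leaf of the third kind, the conditional laws are log-concave. Their overlap is at most $e^{-\Delta}\eta^{-5}\le e^{-\Delta/2}$. After an affine map that makes the first of them isotropic, Theorem 4.1 applies. These leaves contribute at most $4\eta$ in total. The two error probabilities of the duel thus sum to at most $7\eta$.

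*All duels.* Use only the heavy pieces. If the piece that generated $X$ wins all its duels, then no piece with another label does, and the output is correct. The light pieces have total weight at most $r\eta$. So some rule in our family has error at most $8r\eta=\delta/2$. Under the true law, its error is at most $\delta/2+\alpha$.

*Generalization.* Put $\ell=\log(pr/\delta)$. For a listed pair, $-\log D_{W_j}$ is a maximum of affine functions on a polytope. The set $\{D_{W_1}>D_{W_0}\}$ is therefore a fixed Boolean combination of at most $m=e^{Cp^2\ell}$ halfspaces.

Compose this set with a variable affine map. Its values at $n$ given points are determined by the signs of $nm$ affine functions of the $p(p+1)$ parameters of the map. There are at most $(2nm+1)^{p(p+1)}$ such sign patterns. The same bound covers halfspace cuts and constant leaves.

A rule is specified by at most $r$ labels and at most $r^22^{J+1}$ sets of these kinds. Taking the length of the list into account, the number of error patterns on $n\ge2$ labeled points is at most $n^V$, where

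$$V\le\exp(C\ell^9p/\Delta).$$

By the Vapnik–Chervonenkis inequality [Devroye et al.(1996), Theorem 12.5], all training errors are within $\delta/4$ of the true errors, except with probability at most $8n^Ve^{-n\delta^2/512}$. For $n$ as in the theorem, with a large enough constant, this is at most $e^{-cn\delta^2}$. Outside this event, the minimizer of the training error has true error at most $\delta+\alpha$. ∎

### S.6 Proof of Theorem 6.1

Put $a=\Delta+6\le2\Delta\le p/16$, and define $t>0$ by $t^2=p/(4a)-1\ge3$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail, and put $M=a/\bar\Phi(t)$. Let $\Pi$ be a Poisson process on $\mathbb R^p$ with intensity $M\gamma$. Define the random convex body

$$A=\{x\in\mathcal B:\langle\theta,x\rangle\le t\text{ for all }\theta\in\Pi\}.$$

The two classes are uniform on independent copies $A_0,A_1$ of $A$. We write $|\cdot|$ for volume.

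Let $\Theta_x=\{\theta:\langle\theta,x\rangle>t\}$ and $N(x)=M\gamma(\Theta_x)=M\bar\Phi(t/\|x\|)$. For $x\in\mathcal B$, we have $\mathbb P(x\in A)=e^{-N(x)}$ and $N(x)\le a$. Put $z=\mathbb E|A|\ge e^{-a}|\mathcal B|$. Let $\lambda$ be the rotation invariant law on $\mathcal B$ with density $e^{-N}/z$. Finally, put

$$u=2ae^{-t^2/6}+e^{a-p/8}\le p\,e^{-p/(48\Delta)}.$$

By assumption, $(n+1)^2u\le0.01$.

*The data reveal almost nothing.* Fix $x_1,\dots,x_k\in\mathcal B$, with $k\le n+1$. Let $\Omega$ be the event that all of them lie in $A$. Then $\mathbb P(\Omega)\ge\prod_ie^{-N(x_i)}$, and

$$\mathbb P(x\in A\mid\Omega)=e^{-N(x)+m(x)},\qquad m(x)=M\gamma\Big(\Theta_x\cap\bigcup_i\Theta_{x_i}\Big)\le a.$$

If $\langle x,x_i\rangle\le1/2$, then $\|x+x_i\|\le\sqrt3$. In that case,

$$M\gamma(\Theta_x\cap\Theta_{x_i})\le M\bar\Phi(2t/\sqrt3)\le ae^{-t^2/6}.$$

The usual bound for spherical caps gives $\lambda(\langle x,x_i\rangle>1/2)\le e^{-p/8}$. Outside these $k$ caps, $m(x)\le kae^{-t^2/6}\le1$, so that $e^{m(x)}\le1+2m(x)$. Therefore

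$$\mathbb E\big[\,|A|\;\big|\;\Omega\big]=z\int e^m\,d\lambda\le z(1+ku).\tag{10}$$

By Jensen's inequality, the joint density of $k$ points drawn uniformly from the random body $A$ is

$$\mathbb P(\Omega)\,\mathbb E\big[\,|A|^{-k}\;\big|\;\Omega\big]\ge(1+ku)^{-k}\prod_i\frac{e^{-N(x_i)}}z.$$

Their law is thus within $k^2u$ of $\lambda^{\otimes k}$ in total variation.

Condition on the labels of the $n$ training points and the test point, and apply this to each class. The joint law of the features is within $(n+1)^2u\le0.01$ of $\lambda^{\otimes(n+1)}$, which does not depend on the labels. So every rule has error at least $0.49$, on average over $(A_0,A_1)$.

*The Bayes error is small.* For $0<\rho\le1$,

$$\frac{d}{d\log\rho}\bar\Phi(t/\rho)=\frac t\rho\,\varphi\Big(\frac t\rho\Big)\le t\varphi(t)\le(t^2+1)\bar\Phi(t).$$

Since $a(t^2+1)=p/4$, this gives $N(x)\ge a-\frac p4\log(1/\|x\|)$. Hence

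$$\mathbb E|A_0\cap A_1|=\int_{\mathcal B}e^{-2N}\le e^{-2a}\int_{\mathcal B}\|x\|^{-p/2}dx=2e^{-2a}|\mathcal B|\le2e^{-a}z.$$

Inequality (10) with $k=1$ gives $\operatorname{Var}|A|\le uz^2$. So $|A_0|\ge z/2$, except with probability at most $4u\le0.04$. By Markov's inequality, $|A_0\cap A_1|\le e^{-\Delta}z/2$, except with probability at most $4e^{-6}<0.01$.

Thus, with probability at least $0.95$, the overlap $|A_0\cap A_1|/\max(|A_0|,|A_1|)$ is at most $e^{-\Delta}$. Since the average error is at least $0.49$, some pair with this property gives the rule an expected error of at least $0.44$. ∎
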